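# Learning Goal-Reaching Policies from Goal-Averaged Coverage via Quasimetric Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasimetric reinforcement learning (QRL) spreads states apart subject to one-step constraints. Its original guarantees concern values and require every transition to be constrained. We show that iterating QRL on sampled constraints yields *policies*, with no polynomial dependence on the number of states. The data need only cover specified optimal or near-optimal policies *on average over goals*. On symmetric puzzles, uniformly random transitions do so with a small coefficient, while the usual per-goal coefficient is of the order of the number of states.

We prove three results for unit-cost problems under this coverage, none of which uses Bellman completeness. With deterministic dynamics and a realizable latent model, offline data and polynomially many QRL optimizations give exactly shortest plans for most tasks. With stochastic dynamics, repeated next-state samples and online episodes, critics that satisfy the local constraints but are only occasionally accurate can be boosted to a near-optimal policy. With the same access and a realizable linear critic whose local loss is convex and efficiently computable, a near-optimal policy can be found in polynomial time.

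## 1 Introduction

Guarantees for off-policy reinforcement learning (RL) ask that the data cover the states a good policy visits. In goal-reaching RL this is usually asked separately for every goal, which is a severe requirement. A policy that reaches $g$ must pass through a predecessor of $g$, and no goal-independent distribution can put much mass on the predecessors of every state. The resulting bounds grow with the size of the state space, which is what function approximation was meant to avoid.

QRL (Wang et al., 2023) suggests a way around this. Its critic $d$ obeys the triangle inequality, so the single check $d(s,s')\le 1$ implies $d(s,g)\le 1+d(s',g)$ for all goals at once. The set of transitions on which a critic fails this check does not depend on the goal. What should matter is then the *total* traffic through that set. Routes to different goals end in different places, so their total traffic can be spread evenly even though each route is concentrated.

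Passing from values to a policy, which Wang et al. left open, is harder. A policy needs accurate values on the state–goal pairs that it generates itself, so one would like to retrain on those pairs. But some rollouts stray outside the data, and a critic that maximizes distances can inflate these at the expense of the others. A direct analysis multiplies the error at every step.

In this work we give three iterated forms of QRL in which this error does not compound. All costs are one per step. Our contributions are:

- We identify the optimum of the QRL program, for deterministic dynamics, as travel time plus a goal-averaged *congestion*. We also show that a single solve can yield a failing policy even when congestion is small (Section 2).
- For deterministic dynamics, a realizable model and small congestion, we obtain exactly optimal plans on a $1-\delta$ fraction of tasks. The method is offline and uses no planning oracle. Its dependence on congestion, model class size and $\delta$ is optimal up to a logarithm (Section 3.1).
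- For stochastic dynamics with repeated next-state samples and online episodes, we replace realizability by a weak-learning condition (Section 3.2).
- For realizable linear critics with tractable convex losses, and the same access, we remove the optimization oracle. To our knowledge this is new even for one goal (Section 3.3).

All proofs are in the appendix.

## 2 Coverage Can Be Averaged over Goals

### 2.1 Goal-Reaching Tasks

Let $\mathcal S$ be a finite state space with $A\ge2$ ordered actions and transition kernel $P$. A *task* is a pair $(s_0,g)\sim\rho$, and $\tau$ is the time of first arrival at $g$. Let $\mathcal G$ be the set of goals that $\rho$ can produce. Policies may be randomized and depend on history.

Write $d^*(s,g)=-V^*(s;g)$ for the least expected value of $\tau$, and $Q^*(s,a,g)=1+\mathbb E\,d^*(s',g)$ for $s\neq g$. We assume $d^*(s,g)\le H-1$ for all $s\in\mathcal S$ and $g\in\mathcal G$, where $H\ge2$ is an integer. The policy $\pi^*$ takes the first optimal action in the given order. A *quasimetric* is a nonnegative function that vanishes on the diagonal and obeys the triangle inequality.

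Offline state–action pairs are drawn independently from a distribution $\mu$. They carry no goals. The *traffic* of a policy is

$$
m^\pi(s,a)=\mathbb E_{(s_0,g)\sim\rho}\,\mathbb E^\pi\sum_{t<\tau}\mathbf 1\{(s_t,a_t)=(s,a)\},
$$

and its *congestion* is measured by

$$
C_2(\pi)=\Big(\sum_{s,a}\frac{m^\pi(s,a)^2}{\mu(s,a)}\Big)^{1/2}
\;\le\;
C_\infty(\pi)=\max_{s,a}\frac{m^\pi(s,a)}{\mu(s,a)},
$$

with $0/0=0$. The goal is averaged out before the ratio is taken.

### 2.2 Spread–Congestion Duality

Congestion is already implicit in the mean-square constraint of QRL.

**Theorem 1 (Spread–Congestion Duality).** *If the dynamics are deterministic and $\mu$ has full support, then for every $\varepsilon\ge0$,*

$$
\max_{d\text{ quasimetric}}\Big\{\mathbb E_\rho\, d(s,g):\ \mathbb E_\mu\big(d(s,s')-1\big)_+^2\le\varepsilon^2\Big\}
=\min_\pi\big\{\mathbb E^\pi\tau+\varepsilon\, C_2(\pi)\big\}.
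$$

Averaging over goals can make this coefficient exponentially smaller.

**Proposition 2 (Per-Goal and Averaged Coverage).**

1. *Let $\rho$ be uniform on $\mathcal S^2$. Take any $\mu$ and any policy that arrives almost surely, and let $m_g$ be its traffic conditioned on the goal. Then $\max_{s,a} m_g(s,a)/\mu(s,a)\ge(|\mathcal S|-1)/2$ for at least half of all goals.*
2. *Suppose a group acts on $\mathcal S$ with $\omega$ orbits and preserves $\rho$ and the kernel of each action. Let $\mu$ choose an orbit, a state in it and an action uniformly. Then every equivariant policy has $C_\infty(\pi)\le\omega A\,\mathbb E^\pi\tau$. In particular, all coverage assumptions in Section 3 hold with $C=3\omega AH$.*

For Rubik's cube $\omega=1$. For a sliding puzzle, $\omega$ is the number of cells. Part 2 allows irreversible and noisy actions.

### 2.3 One Solve Is Not Enough

**Proposition 3 (Accurate Values, Failing Policy).** *For each $n\ge3$ there is a deterministic environment with $2^{n+1}$ states, $A=O(n^2)$ and $H=n+2$, satisfying Proposition 2(2) with $\omega=2$ and uniform $\rho$, and a quasimetric $D$ such that:*

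- *$D(s,s')\le1$ on every transition;*
- *$D=d^*$ except on at most an $n2^{-n}$ fraction of tasks;*
- *the greedy policy for $D$, with ties broken in the given order, never arrives on half of all tasks.*

On a sample of $o(2^n/n)$ tasks, $D$ is with high probability an exact maximizer of the hard-constrained QRL objective. This is why we retrain on pairs generated by the learner.

## 3 Iterated Quasimetric Reinforcement Learning

Throughout, $\delta,\beta\in(0,1/2]$ are accuracy and confidence parameters.

### 3.1 Optimal Plans from Offline Transitions

Assume deterministic dynamics, and write $s\cdot w$ for the state reached by the action word $w$. As in QRL, a model $\theta=(f,T,D)$ consists of an encoder, a latent transition map and a latent quasimetric. We take $D$ to have values in $[0,H-1]$. The model *fits* a transition $(s,a,s')$ if

$$
D(f(s),f(s'))\le1\qquad\text{and}\qquad T(f(s),a)=f(s').
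$$

Extend $T$ to words by iteration, and put $h_\theta(s,w,g)=D(T(f(s),w),f(g))$.

Fix a finite class $\Theta$ and $N$ offline transitions. A *QRL call* takes a list of triples $(s,w,g)$. Among the models that fit all $N$ transitions, it returns one maximizing $\sum h_\theta(s,w,g)$.

**Algorithm 1.** Draw $M$ tasks from $\rho$, each holding the empty word. The parameters $b$ and $R$ are given in the proof.

1. Call QRL on these triples to obtain $\theta_0$. Set $\mathcal E=\{\theta_0\}$ and define the *budget* $L(s,g)=\lceil h_{\theta_0}(s,\varnothing,g)\rceil$. Say that $\theta$ *vetoes* a word $w$ of length $j$ if $h_\theta(s,w,g)>L(s,g)-j$.
2. In stage $j=1,\dots,H-1$, a task is *active* if $L\ge j$ and it has not been dropped. Each active task appends the first action to its word. Then repeat at most $R$ times:
   - Call QRL on the active triples to obtain $\theta$.
   - If $\theta$ vetoes fewer than $bM$ of them, end the stage.
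   - Otherwise add $\theta$ to $\mathcal E$. Each vetoed task replaces its last action by the next one in the order, or is dropped if there is none.
3. To plan for a new task, build a word of length $L(s,g)$. At each step append the first action for which no model in $\mathcal E$ vetoes the result, giving up if there is none.

The budget is what prevents compounding. A model can profit from a stray rollout only by valuing it above its remaining budget. That is a veto, and each task can receive at most $A$ vetoes per stage.

**Theorem 4 (Offline Optimal Plans).** *Suppose $C_\infty(\pi^*)\le C$. Suppose some $\theta^*\in\Theta$ fits every transition and satisfies $D(f(s),f(g))=d^*(s,g)$ on $\mathcal S\times\mathcal G$. For a suitable $U=O\big(AH^2(H+\log(A/\delta))\big)$, take*

$$
N=O\!\Big(\frac{C\,U\log(|\Theta|/\beta)}{\delta}\Big),\qquad
M=O\!\Big(\frac{U\log(|\Theta|/\beta)}{\delta}\Big).
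$$

*Algorithm 1 makes at most $U$ QRL calls. With probability at least $1-\beta$, its planner outputs a shortest action sequence on a set of tasks of $\rho$-probability at least $1-\delta$.*

The algorithm never interacts with the environment and sees no solved task. In a large puzzle, the sampled transitions need not share a single state with each other or with the returned plan.

**Proposition 5 (Lower Bound).** *Let $k\ge1$, $C\ge2$ and $\delta\le1/16$. There is a family satisfying the assumptions of Theorem 4, with $A=H=2$ and a common class of size $2^k$, on which any offline learner needs $N>Ck/(32\delta)$ to meet its conclusion with $\beta<1/8$.*

### 3.2 Stochastic Dynamics and Weak Critics

We now allow stochastic dynamics and inexact critics. An offline *record* is $x=(s,a,s'_1,\dots,s'_K)$, where $(s,a)\sim\mu$ and the $K$ next states are independent. The learner may also run ordinary episodes on tasks drawn from $\rho$.

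**Local Losses.** A *critic* is a pair $(d_\theta,q_\theta)$ with $d_\theta(g,g)=0$. It comes with a loss $\ell_\theta(x)\ge0$ such that, for every goal $g\in\mathcal G\setminus\{s\}$,

$$
\max\{d_\theta(s,g),\,q_\theta(s,a,g)\}\le1+\frac1K\sum_{i=1}^K d_\theta(s_i',g)+\ell_\theta(x). \tag{1}
$$

Quasimetric models provide such a loss without a search over goals. For $K=1$, take $d_\theta(s,g)=D(f(s),f(g))$ and $q_\theta(s,a,g)=1+D(T(f(s),a),f(g))$. The triangle inequality gives (1) with

$$
\ell_\theta=\max\big\{(D(f(s),f(s'))-1)_+,\ D(T(f(s),a),f(s'))\big\}. \tag{2}
$$

Both terms are penalized in QRL. For any $K$, the one-dimensional critic $d=(u(s)-u(g))_+$, $q=(v(s,a)-u(g))_+$ satisfies (1) with

$$
\ell=\Big(\max\{u(s),v(s,a)\}-1-\frac1K\sum_i u(s_i')\Big)_+.
$$

**Reference Policies.** Put $\eta=\delta/\ln A$ and $J=4H\lceil\log_2(1/\delta)\rceil$. For any function $Q$, let $\pi_Q(a\mid s,g)\propto e^{-Q(s,a,g)/\eta}$. Let $\pi^{[t]}$ follow $\pi_{Q^*}$ for $t$ steps, take one uniformly random action, and then follow $\pi^*$. Our coverage assumption is

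$$
C_2(\pi^{[t]})\le C\qquad(0\le t<J). \tag{3}
$$

Call a policy *$\delta$-good* if, on a task drawn from $\rho$,

$$
\Pr(\tau>J)\le2\delta\qquad\text{and}\qquad \mathbb E\min(\tau,J)\le(1+2\delta)\,\mathbb E_\rho d^*+\delta .
$$

**Algorithm 2.** Let $\Theta_N$ be the set of critics whose mean of $\ell_\theta^2$ on the $N$ records is at most $\varepsilon^2$. Start with $Q=0$. In stage $t=0,\dots,J-1$:

1. Run $M$ fresh episodes of $\pi_Q$ for $t$ steps. Collect the pairs $(s_t,g)$ of those that have not arrived.
2. Repeat $R$ times: choose $\theta\in\Theta_N$ maximizing the sum of $(q_\theta-Q)_+$ over the collected pairs and all actions, and replace $Q$ by $\max(Q,q_\theta)$.

Return the stationary policy $\pi_Q$.

Taking a maximum means that inflating one pair never lowers another. Underestimates can therefore be removed without any coverage, and coverage is needed only to bound overestimates.

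**Theorem 6 (Boosting Weak Critics).** *Let $\Theta$ be finite, with $q_\theta,\ell_\theta\in[0,H]$, and assume (1) and (3). For $\gamma\in(0,1]$, set*

$$
\kappa=\frac{\delta\eta}{4J^2},\qquad
R=\Big\lceil\frac{3AH}{\gamma\kappa}\Big\rceil,\qquad
\varepsilon=\frac{\kappa}{2AC\sqrt{JR}} .
$$

*Suppose there is a distribution $\nu$ on critics with $\mathbb E\ell_\theta^2\le\varepsilon^2/4$ that has the following property. With probability at least $1-\delta/(4J)$, every pair $(s_t,g)$ visited by $\pi_{Q^*}$ at times $t<\min(\tau,J)$ satisfies*

$$
\nu\{\theta:\ q_\theta(s_t,a,g)\ge Q^*(s_t,a,g)-\kappa\}\ge\gamma\quad\text{for each action }a. \tag{4}
$$

*Then, with $N$ and $M$ polynomial in $H,A,C,1/\gamma,1/\delta$ and $\log(|\Theta|/\beta)$, Algorithm 2 returns a $\delta$-good policy with probability at least $1-\beta$. It uses $JR$ optimizations over $\Theta_N$.*

The learner does not know $\nu$, and no single critic has to be accurate on most pairs. Realizability corresponds to $\gamma=1$. For the critic $(d^*,Q^*)$, the least loss allowed by (1) is zero under deterministic dynamics, so $K=1$ suffices there. In general, Hoeffding's inequality and a union bound show that this least loss satisfies

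$$
\mathbb E\ell^2\le H^2(1+\ln|\mathcal G|)/(2K). \tag{5}
$$

### 3.3 Polynomial Time for Linear Critics

The maximization in Algorithm 2 is nonconvex even for linear critics. For these we return to the linear objective of QRL, and we discard the few pairs that could dominate it.

Let $\Theta$ be a closed convex subset of the unit ball of $\mathbb R^k$, and let $q_\theta=1+\langle\theta,\psi(s,a,g)\rangle$ with $\|\psi\|\le B$. Assume that $\ell_\theta\in[0,B]$ is convex and $B$-Lipschitz in $\theta$. Assume also that $\psi$, $\ell$, its subgradients and projection onto $\Theta$ are computable in polynomial time. Nonnegative combinations of fixed quasimetric heads, with fixed $f,T$ and loss (2), are one example.

**Algorithm 3.** The parameters $r$ and $\lambda$ are given in the proof. In stage $t=0,\dots,J-1$:

1. Run $M$ fresh episodes using the rules already fixed for times before $t$. Let $X$ list the pairs $(s_t,g)$ of those still running.
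2. Put $\Sigma=r^2I+\sum_{(s,g)\in X}\sum_a\psi(s,a,g)\psi(s,a,g)^\top$. Call a pair *trusted* if $\psi^\top\Sigma^{-1}\psi\le\lambda$ for all its actions. While $X$ contains an untrusted pair, remove one and update $\Sigma$.
3. Choose $\theta_t$ by approximately maximizing $\sum_{(s,g)\in X}\sum_a q_\theta(s,a,g)$ over $\Theta_N$.
4. Fix the rule for time $t$: follow $\pi_{q_{\theta_t}}$ at trusted pairs, and give up elsewhere. Giving up counts as $\tau=\infty$.

**Theorem 7 (Linear Critics).** *Assume the setting above, together with (1) and (3). There are parameters with $N$, $M$ and $1/\varepsilon$ polynomial in $k,B,H,A,C,1/\delta$ and $\log(1/\beta)$ for which the following holds. If some $\theta^*\in\Theta$ has $q_{\theta^*}=Q^*$ and $\mathbb E\ell_{\theta^*}^2\le\varepsilon^2/4$, then Algorithm 3 returns a $\delta$-good policy with probability at least $1-\beta$. Its running time is polynomial in these quantities and $K$.*

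**The Single-Goal Case.** With one goal, take $d_\theta=\min_a q_\theta$ away from the goal and use the least loss allowed by (1). This loss is convex, because $d_\theta$ is concave in $\theta$, and it meets the other requirements with $2B$ in place of $B$. By (5), $K\ge2H^2/\varepsilon^2$ suffices. In this case linearity of $Q^*$ is the only representational assumption, and no action gap is needed.

## 4 Related Work

**Quasimetric Approaches.** Wang et al. (2023) introduced the QRL objective and its latent transition loss, and proved recovery of values when all transitions are constrained. Later work develops successor distances for stochastic dynamics (Myers et al., 2024), Eikonal constraints (Giammarino and Qureshi, 2025) and finite-time reachability objectives (Yamada et al., 2026). We know of no finite-sample policy guarantee under goal-averaged coverage in this line.

**Coverage and Realizability.** Zhu and Zhang (2023) analyze offline goal-conditioned RL with concentrability over state–action–goal triples. Proposition 2(1) applies to that coefficient when goals are independent of transitions. It does not address data correlated with goals, such as demonstrations or hindsight labels.

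For one task, single-policy guarantees typically add realizable density ratios (Zhan et al., 2022) or Bellman completeness (Song et al., 2023). Realizability and concentrability alone do not suffice offline with one next state per sample (Foster et al., 2022). Without coverage, linear optimal values do not make RL computationally easy unless NP = RP (Kane et al., 2022). Mhammedi et al. (2024) use resets to learn under realizability and coverability, and they also track a smoothed benchmark policy to avoid a gap assumption.

Model error is also independent of the goal. A pessimistic model-based method (Uehara and Sun, 2022) can therefore exploit similar averaging if it is given a planner. Theorem 4 needs no planner, and Theorems 6 and 7 need no transition model.

**Linear Programming and Flows.** Approximate linear programming with sampled constraints (de Farias and Van Roy, 2003, 2004) is the closest antecedent. Its policy bound asks that the objective weights resemble the occupancy of the policy being computed. Our stages resolve this circularity under the stated assumptions. Theorem 1 adapts the duality between metrics and flows found in traffic equilibrium (Beckmann et al., 1956) and spectral graph theory (Biswal et al., 2010).

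We also borrow pointwise maxima of value underestimates (O'Donoghue et al., 2011), forward training (Ross and Bagnell, 2010) and outlier removal (Dunagan and Vempala, 2004). Brukhim et al. (2022) boost policies under a completeness condition, whereas Theorem 6 boosts critics.

## 5 Implications

The triangle inequality lets one sampled constraint serve every goal. Data requirements then depend on the combined traffic of all tasks, and retraining on the learner's own pairs carries this advantage from values to policies. Several limits remain.

**Which Policy Is Covered.** We require coverage of particular policies that the learner can track. We do not show that covering an arbitrary optimal policy suffices.

**Access and Computation.** The stochastic results use repeated next states and online episodes. Theorems 4 and 6 count optimization calls, which may be hard for neural networks.

**Rates.** The tolerated approximation errors are inverse polynomial. We have not optimized the powers of $H$ and $A$, or the power of $1/\delta$ in Theorems 6 and 7.

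## Appendix A: Proofs

We use the following form of the Chernoff bound. If $\bar Y$ is the mean of $n$ independent copies of $Y\in[0,B]$, then each of

$$
\bar Y\le2\,\mathbb EY+2Bz/n,\qquad \mathbb EY\le2\bar Y+2Bz/n \tag{6}
$$

fails with probability at most $e^{-z}$.

### A.1 Theorem 1: Spread–Congestion Duality

For $w\ge0$, let $d_w$ be the shortest-path quasimetric with edge lengths $1+w(s,a)$. Truncate it at a large constant so that unreachable pairs have finite distance.

If $\mathbb E_\mu w^2\le\varepsilon^2$, then $d_w$ is feasible. Conversely, given a feasible $d$, put $w=(d(s,s')-1)_+$. Then $\mathbb E_\mu w^2\le\varepsilon^2$, and the triangle inequality gives $d\le d_w$ on all tasks. The left side of the theorem is therefore the maximum of $\mathbb E_\rho d_w$ over such $w$.

Let $\mathcal M$ be the convex hull of the traffic vectors obtained by assigning one simple path to each task. Every element of $\mathcal M$ is the traffic of a policy. By loop erasure, the traffic of any policy with $\mathbb E\tau<\infty$ dominates an element of $\mathcal M$.

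We have $\mathbb E_\rho d_w=\min_{m\in\mathcal M}\langle m,1+w\rangle$. Both domains are compact and convex, so the minimax theorem exchanges the maximum and minimum. Finally, $\langle m^\pi,1\rangle=\mathbb E^\pi\tau$, and the equality case of Cauchy–Schwarz gives $\max_w\langle m^\pi,w\rangle=\varepsilon C_2(\pi)$. ∎

### A.2 Proposition 2: Per-Goal and Averaged Coverage

(1) Put $p(g)=\sum_{s,a}\mu(s,a)P(g\mid s,a)$. These numbers sum to one, so at least half are at most $2/|\mathcal S|$. An episode enters $g$ exactly once unless it starts there. Hence

$$
1-\frac1{|\mathcal S|}=\sum_{s,a}m_g(s,a)P(g\mid s,a)\le p(g)\max_{s,a}\frac{m_g(s,a)}{\mu(s,a)} .
$$

(2) For each $a$, the traffic is constant on each orbit $O$. There it is at most $\mathbb E\tau/|O|$, while $\mu=1/(\omega A|O|)$. Since $Q^*$ is invariant, $\pi^*$ and all $\pi^{[t]}$ are equivariant. They have $\mathbb E\tau\le3H$, because by Lemma 8 below the initial phase of $\pi^{[t]}$ lasts at most $2H$ steps in expectation. ∎

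### A.3 Proposition 3: Accurate Values, Failing Policy

The states are $v$ and $\bar v$ for $v\in\mathbb F_2^n$. The first action $a_0$ sends both $v$ and $\bar v$ to $\bar v$. For $i\le j$, action $a_{ij}$ sends $v$ to $v+e_i$ and sends $\bar v$ to $v+e_i+e_j$. Translations preserve the dynamics and have two orbits.

Let $D$ be the shortest-path distance after adding fictitious edges $\bar v\to v+e_i$ of length zero. Write $k$ for the Hamming distance between $v$ and $u$. Then $D(v,u)=d^*(v,u)=k$. From $\bar v$ to $u$, both distances are $k-1$ if $k\ge2$ and $1$ if $k=0$. If $k=1$, then $d^*=2$ and $D=0$. Replacing the goal $u$ by $\bar u$ adds one to both distances, except when starting at $\bar u$. Thus they differ only when $k=1$.

Now let $k$ be odd. At $v$, action $a_0$ ties for the best value and is chosen. At $\bar v$ with $k\ge3$, the greedy action lowers $k$ by two. At $\bar v$ with $k=1$, the self-loop is strictly best. So the policy never arrives. ∎

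### A.4 Theorem 4: Offline Optimal Plans

Set

$$
b=\frac{\delta}{16H^2},\quad
R=\Big\lceil4AH^2+4AH\ln\frac{2A}{b}\Big\rceil+2,\quad
U=1+HR,\quad
p=\frac{\delta}{8(H+U)} .
$$

Note that $p\le b$. With $z=\ln(3|\Theta|/\beta)$, take $N=\lceil4Cz/p\rceil$ and $M=\lceil4z/p\rceil$. The *mass* of a set of training tasks is its size divided by $M$.

**Clean tasks.** The *canonical word* of a task is the action sequence of $\pi^*$. A task is *clean* for $\theta$ if $\theta$ fits every transition along that word. In that case the latent rollout tracks the encoded states. The triangle inequality then gives, for the canonical prefix $w$ of length $j$,

$$
h_\theta(s,w,g)\le d^*(s,g)-j. \tag{7}
$$

With probability at least $1-\beta/3$, every model that fits the data misfits a set of $\mu$-probability at most $p/(4C)$. Since $m^{\pi^*}\le C\mu$, its unclean tasks have $\rho$-probability at most $p/4$. By (6), except with further probability $\beta/3$, they have mass at most $p$ for every such model. Assume these events.

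**Budgets.** By (7), the tasks with $L>d^*$ have mass at most $p$. The mean of $h_{\theta_0}$ is at least that of $h_{\theta^*}=d^*$. Therefore

$$
\operatorname{mean}(d^*-h_{\theta_0})_+\le\operatorname{mean}(h_{\theta_0}-d^*)_+\le Hp .
$$

Since $L<d^*$ implies $d^*-h_{\theta_0}\ge1$, the tasks with $L<d^*$ have mass at most $Hp$.

Call a task *spoiled* if $L\ne d^*$ or if it is unclean for some current member of $\mathcal E$. The spoiled set only grows, and its mass never exceeds $(H+U)p=\delta/8$.

Call a word $w$ of length $j$ *wrong* if $d^*(s\cdot w,g)>d^*(s,g)-j$. Extensions of wrong words are wrong. For an unspoiled task, (7) shows that no member of $\mathcal E$ vetoes a canonical prefix. Actions that precede the canonical action in the order are suboptimal. Hence the word of an unspoiled active task is either canonical or wrong.

**Wrong words force vetoes.** Consider a call in stage $j$. Let $u$ be the mass of unspoiled active tasks with wrong words before the call, and let $v$ be the mass vetoed by the returned model $\theta$. Comparing $\theta$ with $\theta^*$ gives

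$$
Hv\ \ge\ \frac1M\sum_{\text{active}}\big(h_\theta(s,w,g)-L+j\big)
\ \ge\ \frac1M\sum_{\text{active}}\big(d^*(s\cdot w,g)-L+j\big)
\ \ge\ u-Hp. \tag{8}
$$

For the last step, use $d^*(s\cdot w,g)\ge d^*(s,g)-j$. Each summand is nonnegative unless $L>d^*$, when it is at least $-H$. It is at least one for the tasks counted by $u$.

**Each stage ends by its stopping rule.** For every unspoiled active task with a wrong word, count the actions not yet discarded in this stage. Let $\Psi$ be the total divided by $M$, so that $\Psi\le Au$. A canonical word is changed only when its task is spoiled. Thus $\Psi$ never increases within a stage.

Consider the rounds with $v\ge b$. Over the stage, vetoes of tasks that are spoiled by the end of their round have total mass at most $A\delta/8$. They make up half or more of the vetoes in at most $A\delta/(4b)=4AH^2$ rounds.

In every other such round, $\Psi$ falls by at least $v/2$. By (8) and $p\le b\le v$,

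$$
v/2\ge\max\{b/2,\ \Psi/(4AH)\}.
$$

Since $\Psi\le A$ initially, there are at most $1+4AH\ln(2A/b)$ of these rounds. So a round with $v<b$ occurs within $R$ calls. At that point (8) gives $u\le2Hb$.

**Conclusion.** Exclude the tasks that are ever spoiled and those that end some stage unspoiled with a wrong word. Their mass is at most $\delta/8+2H^2b=\delta/4$. For each remaining task, at every step, all actions preceding the canonical one are vetoed by members of $\mathcal E$, and the canonical one is vetoed by none. The planner outputs its canonical word.

There are at most $|\Theta|^U$ possible planners. By (6), except with probability $\beta/3$, the returned planner fails with $\rho$-probability at most $\delta/2+2Uz/M\le\delta$. ∎

### A.5 Proposition 5: Lower Bound

Take states $x_1,\dots,x_k,y,g$ and a secret $\sigma\in\{1,2\}^k$. At $x_i$, action $\sigma_i$ leads to $g$ and the other action leads to $y$. All actions at $y$ and $g$ lead to $g$. The goal is always $g$. The start is each $x_i$ with probability $8\delta/k$, and is $y$ otherwise.

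The class has one model for each $\sigma$, with the identity encoder, the corresponding dynamics and the discrete metric. Put $\mu(x_i,a)=8\delta/(kC)$ for both actions, and put the remaining mass, which is at least $1/2$, on $(y,1)$. Then $C_\infty(\pi^*)\le C$.

Draw $\sigma$ uniformly. If $N\le Ck/(32\delta)$, each $x_i$ is absent from the data with probability at least $1/2$. In that case the plan from $x_i$ fails to be shortest with probability at least $1/2$. So the failure probability contributed by these starts has expectation at least $2\delta$.

This contribution never exceeds $8\delta$. The conclusion of Theorem 4 would bound its expectation by $\delta+8\delta\beta<2\delta$, a contradiction. ∎

### A.6 Two Lemmas

Write $\mathbb P^\circ$ and $\mathbb E^\circ$ for the law of an episode of $\pi_{Q^*}$.

**Lemma 8 (Reference Policy).** *From any start, $\pi_{Q^*}$ has $\mathbb E\tau\le(1+2\delta)d^*\le2H$. Any policy whose episodes, stopped at $\min(\tau,J)$, are within total variation $\delta/J$ of $\mathbb P^\circ$ is $\delta$-good.*

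*Proof.* The softmax minimizes expected cost minus $\eta$ times entropy. So its expected value of $Q^*-d^*$ at any pair is at most $\eta\ln A=\delta$. Thus $d^*(s_t,g)$ decreases by at least $1-\delta$ per step in expectation, and $\mathbb E\tau\le d^*/(1-\delta)\le(1+2\delta)d^*$.

By Markov's inequality, each block of $4H$ steps brings arrival with conditional probability at least $1/2$. Hence $\mathbb P^\circ(\tau>J)\le\delta$. A total variation error of $\delta/J$ changes this probability and $\mathbb E\min(\tau,J)$ by at most $\delta$ each. ∎

**Lemma 9 (Overestimates).** *Assume (1) and (3). For any finite nonempty set $\mathcal E$ of critics and any $t<J$,*

$$
\mathbb E^\circ\Big[\mathbf 1\{t<\tau\}\sum_a\Big(\max_{\theta\in\mathcal E}q_\theta-Q^*\Big)_+(s_t,a,g)\Big]
\le AC\Big(\sum_{\theta\in\mathcal E}\mathbb E\ell_\theta^2\Big)^{1/2}.
$$

*Proof.* Put $\Lambda(s,a)=\max_{\theta\in\mathcal E}\mathbb E[\ell_\theta\mid s,a]$. Take expectations in (1) and subtract the Bellman equation. For $s\ne g$ this gives

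$$
(q_\theta-Q^*)(s,a,g)\le\Lambda(s,a)+\mathbb E\,(d_\theta-d^*)(s',g).
$$

When $a=\pi^*(s,g)$, the same right side bounds $(d_\theta-d^*)(s,g)$. This difference vanishes at $g$, and $\pi^*$ arrives almost surely.

Iterating, $(q_\theta-Q^*)(s,a,g)$ is at most the expected sum of $\Lambda$ along an episode that begins with $(s,a)$ and continues with $\pi^*$. This bound is nonnegative and does not depend on $\theta$. The left side of the lemma is therefore at most $A\langle m^{\pi^{[t]}},\Lambda\rangle$.

Cauchy–Schwarz bounds this by $AC(\mathbb E_\mu\Lambda^2)^{1/2}$. Jensen's inequality gives $\mathbb E_\mu\Lambda^2\le\sum_\theta\mathbb E\ell_\theta^2$. ∎

### A.7 Theorem 6: Boosting Weak Critics

Take

$$
N=\Big\lceil\frac{4H^2}{\varepsilon^2}\ln\frac{4|\Theta|}{\beta}\Big\rceil,\qquad
M=\Big\lceil2R\Big((R+1)\ln|\Theta|+\ln\frac{2J}{\beta}\Big)\Big\rceil .
$$

By (6), with probability at least $1-\beta/2$, the support of $\nu$ lies in $\Theta_N$, and every member of $\Theta_N$ has $\mathbb E\ell_\theta^2\le4\varepsilon^2$.

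Let $Q_t$ be the value of $Q$ after stage $t$, and let $\widehat Q=Q_{J-1}$. Let $\mathbb E_t$ denote expectation for a fresh episode of the policy used to collect stage $t$.

**Underestimates.** Define the gain of $\theta$ over $Q$ in an episode as

$$
\mathbf 1\{t<\tau\}\sum_a(q_\theta-Q)_+(s_t,a,g).
$$

The empirical mean gains of the $R$ critics chosen in a stage sum to at most $AH$. Gains can only decrease as $Q$ increases. By greedy selection, every $\theta\in\Theta_N$ therefore has empirical mean gain at most $AH/R$ over $Q_t$.

Given the earlier stages, there are at most $|\Theta|^{R+1}$ choices of $(Q_t,\theta)$. By (6), with probability at least $1-\beta/2$, in every stage each $\theta\in\Theta_N$ has expected gain at most $3AH/R\le\gamma\kappa$ over $Q_t$. Fix a training outcome in which all these events hold.

Let $\chi_t$ indicate that $t<\tau$ and (4) holds at $(s_t,g)$. Put $u_t=\max_a(Q^*-Q_t)_+(s_t,a,g)$. When $\chi_t=1$,

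$$
u_t\le\kappa+\gamma^{-1}\,\mathbb E_{\theta\sim\nu}\sum_a(q_\theta-Q_t)_+(s_t,a,g).
$$

Hence $\mathbb E_t[\chi_tu_t]\le2\kappa$.

**Overestimates.** Put $o_t=\mathbf 1\{t<\tau\}(\widehat Q-Q^*)_+(s_t,a_t,g)$. Lemma 9 gives $\mathbb E^\circ o_t\le2AC\varepsilon\sqrt{JR}=\kappa$.

**Combining the two laws.** The two bounds hold under different distributions, so we build a measure that lies below both. Define

$$
\phi_i=\begin{cases}\chi_i\,e^{-(u_i+o_i)/\eta},& i<\tau,\\ 1,& i\ge\tau,\end{cases}
\qquad W_t=\prod_{i<t}\phi_i .
$$

Suppose $i<\tau$ and $Q_i\le Q\le\widehat Q$. Passing from $Q^*$ to $Q$ multiplies the softmax numerator of $a_i$ by at least $e^{-o_i/\eta}$, and the denominator by at most $e^{u_i/\eta}$. Thus

$$
\pi_Q(a_i\mid s_i,g)\ge\phi_i\,\pi_{Q^*}(a_i\mid s_i,g).
$$

Stage $t\ge1$ is collected with $Q_{t-1}$, which lies between $Q_i$ and $\widehat Q$ for all $i<t$. So the law of stage $t$ dominates $W_t\mathbb P^\circ$ on histories up to $s_t$. This also holds trivially for $t=0$. It follows that $\mathbb E^\circ[W_t\chi_tu_t]\le2\kappa$.

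Likewise, the law of the returned policy dominates $W_J\mathbb P^\circ$. Its total variation distance from $\mathbb P^\circ$ is therefore at most

$$
1-\mathbb E^\circ W_J=\sum_{t<J}\mathbb E^\circ\big[W_t(1-\phi_t)\big].
$$

Times at which (4) fails contribute at most $\delta/(4J)$ in total, since $W$ vanishes after the first such time. At all other times, use $1-e^{-x}\le x$. The sum is at most

$$
\frac{\delta}{4J}+\frac1\eta\sum_{t<J}\Big(\mathbb E^\circ o_t+\mathbb E^\circ[W_t\chi_tu_t]\Big)
\le\frac{\delta}{4J}+\frac{3J\kappa}{\eta}=\frac\delta J .
$$

Lemma 8 completes the proof. ∎

### A.8 Theorem 7: Linear Critics

We use the relative VC inequalities (Boucheron et al., 2005, Section 5). For a class of sets of VC dimension $v\ge1$ and $M\ge2$ samples, with probability at least $1-\beta'$, the true and empirical probability of every set are each at most twice the other plus $O((v\ln M+\ln(1/\beta'))/M)$.

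Sets defined by a union of $A$ linear inequalities in $p$ shared parameters have VC dimension $O(p\log A)$, by counting cells of a hyperplane arrangement.

**Parameters.** For a large absolute constant $c$, put

$$
n_0=c\big(k\ln A\ln M+\ln(J/\beta)\big),\quad
\lambda=\frac1{4An_0},\quad
r=\frac{\delta\eta}{12MJ^2},\quad
\varepsilon=\frac r{6ACM}.
$$

We choose $M$ in the next step.

**Giving up is rare.** Each removal multiplies $\det\Sigma$ by at most $1-\lambda$. All eigenvalues of $\Sigma$ lie in $[r^2,r^2+MAB^2]$. So a stage removes at most

$$
(k/\lambda)\ln(1+MAB^2/r^2)
$$

pairs, and every retained pair is trusted at the end.

The untrusted set is a union of $A$ linear inequalities in the entries of $\Sigma^{-1}$. Except with probability $\beta/3$ over all stages, the probability of giving up at any given time is therefore at most

$$
O\!\left(\frac{Akn_0\ln(1+MAB^2/r^2)+k^2\ln A\ln M+\ln(J/\beta)}{M}\right).
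$$

The numerator grows only polylogarithmically in $M$. Fix a polynomial $M$ that makes this bound at most $\delta/(2J^2)$.

**Optimization.** Let $\mathcal L(\theta)$ be the root mean square of $\ell_\theta$ on the offline records. It is convex and $B$-Lipschitz. In step 3, maximize over $\Theta$ the concave function

$$
\sum_{X}\sum_a q_\theta-\frac{2MAB+r}{\varepsilon}\big(\mathcal L(\theta)-\varepsilon\big)_+
$$

to additive accuracy $r$. Projected subgradient ascent does this in polynomial time. The first term varies by at most $2MAB$ on $\Theta$. So if $\mathcal L(\theta^*)\le\varepsilon$, then

$$
\mathcal L(\theta_t)\le2\varepsilon,\qquad \sum_X\sum_a(q_{\theta_t}-Q^*)\ge-r. \tag{9}
$$

Apply (6) to $\theta^*$ and to an $(\varepsilon/B)$-net of $\Theta$, with

$$
N=O\big(B^2\varepsilon^{-2}\,(k\ln(2+B/\varepsilon)+\ln(1/\beta))\big).
$$

Except with probability $\beta/3$, we obtain $\mathcal L(\theta^*)\le\varepsilon$, and every $\theta$ with $\mathcal L(\theta)\le2\varepsilon$ has $(\mathbb E\ell_\theta^2)^{1/2}\le6\varepsilon$.

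**Accuracy on trusted pairs.** We prove by induction on $t$ that

$$
|q_{\theta_t}-Q^*|\le3Mr\quad\text{at all trusted pairs with }s\neq g\text{, for all actions.} \tag{10}
$$

Suppose (10) holds before time $t$. On histories without giving up, each earlier action probability is within a factor $e^{6Mr/\eta}$ of its value under $\pi_{Q^*}$. The likelihood ratio of such a history is at most

$$
e^{6MrJ/\eta}=e^{\delta/(2J)}\le2. \tag{11}
$$

Call a pair *inflated* by $\theta$ if $q_\theta-Q^*>r$ for some action. Let $\mathcal L(\theta)\le2\varepsilon$. By Lemma 9, Markov's inequality and (11), a stage-$t$ episode yields an inflated pair with probability at most $12AC\varepsilon/r=2/M$.

The inflated sets have VC dimension $O(k\log A)$. Except with probability $\beta/(3J)$, every such $\theta$ thus inflates at most $n_0$ of the collected pairs. In particular, this holds for $\theta_t$.

Put $\Delta=\theta_t-\theta^*$. Let $y$ be the vector of errors $\langle\Delta,\psi\rangle$ over retained pairs and all actions. Let $E$ be the largest absolute error over all trusted pairs, so that $\|y\|_\infty\le E$. By (9),

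$$
\|y\|_1\le2\sum_i(y_i)_++r\le3AMr+2An_0E .
$$

By Cauchy–Schwarz in the norm defined by $\Sigma$, and since $\|\Delta\|\le2$,

$$
E^2\le\lambda\,\Delta^\top\Sigma\Delta\le\lambda\big(4r^2+E\|y\|_1\big)\le r^2+\tfrac34MrE+\tfrac12E^2 .
$$

Hence $E\le\frac32Mr+\sqrt2\,r\le3Mr$, which proves (10).

**Conclusion.** The returned policy gives up with probability at most $\delta/(2J)$. On all other stopped episodes, its likelihood ratio to $\mathbb P^\circ$ is at most $e^{\delta/(2J)}$. The total variation distance is therefore at most

$$
\frac{\delta}{2J}+1-e^{-\delta/(2J)}\le\frac\delta J .
$$

The exceptional training events have total probability at most $\beta$. Lemma 8 completes the proof. ∎
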